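# Estimating the likelihood ratio and divergence functionals below the Sobolev embedding threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine the minimax rates for estimating the likelihood ratio and the Kullback–Leibler divergence of two distributions on $[0,1]^d$, when the ratio is bounded above and away from zero and lies in a ball of the Sobolev space $W_2^\alpha$. Nguyen, Wainwright and Jordan treated $\alpha>d/2$ under conditions on the ratio alone. Under such conditions, no estimator is uniformly consistent for $\alpha\le d/2$. Suppose now that $0<\alpha<d/2$ and that the reference density is bounded in $L_r$, $1<r<\infty$, and put $\theta(r)=2\alpha(r-1)/(dr-2\alpha)$. We show that the minimax rate is $n^{-1/2}+(n\log n)^{-\theta(r)}$ for the divergence, and $n^{-2\alpha/(2\alpha+d)}+n^{-\theta(r)}$ for the ratio in squared Hellinger distance. In particular, the divergence can be estimated at rate $n^{-1/2}$ exactly when $\alpha\ge dr/(4r-2)$.**

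## I. Introduction

Suppose that we observe $n$ points from each of two unknown distributions $\mathbb P$ and $\mathbb Q$, and wish to estimate the likelihood ratio $g_0=d\mathbb P/d\mathbb Q$ or the Kullback–Leibler (KL) divergence $D_K(\mathbb P,\mathbb Q)=\int g_0\log g_0\,d\mathbb Q$. Nguyen, Wainwright and Jordan [18] showed that both problems can be solved with assumptions on $g_0$ only, however irregular the two densities may be. Their main example is a ball in $W_2^\alpha$, restricted to functions bounded above and below. For $\alpha>d/2$, their M-estimator recovers $g_0$ with squared Hellinger error $n^{-2\alpha/(2\alpha+d)}$, and the journal version [19] shows that it recovers the divergence with error $n^{-1/2}$.

Neither rate can be improved, so the room for improvement lies in the condition $\alpha>d/2$. There is reason to expect some. A single density can be estimated at the first rate for every $\alpha>0$, and its smooth integral functionals at the second rate once its Hölder smoothness exceeds $d/4$.

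This paper determines how far the condition can be lowered, and at what cost. If nothing is assumed about the density $q_0$ of $\mathbb Q$, it cannot be lowered at all: for $\alpha\le d/2$ the minimax risks do not tend to zero (Proposition 4). The obstruction is that $\mathbb Q$ may concentrate on the small sets where a Sobolev function oscillates. We therefore impose a bound on $\|q_0\|_{L_r}$, which is vacuous for $r=1$ and involves no smoothness or lower bound. For $0<\alpha<d/2$ and $1<r<\infty$, the answer is governed by the exponent

$$\theta(r)=\frac{2\alpha(r-1)}{dr-2\alpha}. \tag{1}$$

Theorems 5 and 6 give the following rates, with upper and lower bounds that match up to constants.

| Target | Minimax rate | The rate of [19] persists exactly when |
|---|---|---|
| Ratio (squared Hellinger error) | $n^{-2\alpha/(2\alpha+d)}+n^{-\theta(r)}$ | $\alpha\ge d/(2r)$ |
| Divergence (root mean squared error) | $n^{-1/2}+(n\log n)^{-\theta(r)}$ | $\alpha\ge dr/(4r-2)$ |

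The thresholds $d/2$ and $d/4$ are thus the two ends of a single curve. For example, suppose that $d=3$ and that $g_0$ has one square-integrable derivative. The classical rate for the ratio then requires $r\ge3/2$, and the parametric rate for the divergence requires $r\ge2$.

The threshold $d/4$ goes back to Bickel and Ritov [4] and Birgé and Massart [5]. Its two-sample versions [3], [16] assume that both densities are smooth. Closest to our setting is the work of Holzmann and Meister [14], who assume a Hölder ratio, bounded densities and a local lower bound on the mass of $\mathbb Q$. They obtain optimal rates for the ratio, and the rate $n^{-1/2}$ for the divergence when the smoothness exceeds $d/2$. Sobolev regression with $\alpha\le d/2$ has been studied for regular design densities [11], and it is known that Sobolev penalties can produce spikes in this range [17]. To our knowledge, the exponent (1) and the two thresholds above have not appeared in this literature.

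Several of our tools come from other problems. Writing the KL divergence as a mixture of least-squares problems is the basis of the estimator of Bach [1], and averaged stochastic gradient methods for kernel least squares are analyzed in [10]. Kong and Valiant [15] estimate quadratic functionals by polynomial approximation in an unknown covariance. Gains from $n$ to $n\log n$, with lower bounds by moment matching, are known for discrete entropy and divergence [7], [12], [21] and for the entropy of densities that may vanish [13]. Our piecewise polynomial approximations follow Birman and Solomjak [6]. The idea of letting the resolution depend on the local size of $q_0$ comes from Cwikel's proof [8] of the Cwikel–Lieb–Rozenblum inequality, where the same critical exponent $r=d/(2\alpha)$ occurs.

Section II sets out the model and the estimators. Section III contains the main results and their proofs. Section IV treats other divergences.

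## II. Formulation of the estimators

### A. Variational characterization of the KL divergence

Let $\mathcal X=[0,1]^d$, with Lebesgue measure $\mu$. For real $\alpha>0$, let $W_2^\alpha$ be the space of restrictions to $\mathcal X$ of functions in $H^\alpha(\mathbb R^d)$, with the quotient norm. Fix $0<K_1<1<K_2$, $M>0$ and $B>1$, and define

$$\mathcal G=\{g:\ K_1\le g\le K_2,\ \|g-1\|_{W_2^\alpha}\le M\}.$$

The model $\mathcal M_r$ consists of the pairs $(\mathbb P,\mathbb Q)$ such that $g_0\in\mathcal G$ and $\mathbb Q$ has a density with $\|q_0\|_{L_r(\mu)}\le B$. We observe independent samples $X_1,\dots,X_n\sim\mathbb P$ and $Y_1,\dots,Y_n\sim\mathbb Q$. The constants in $\lesssim$ and $\asymp$ depend only on $\alpha,d,r,B,M,K_1,K_2$, and rates refer to $n\to\infty$.

For $s\in[0,1]$, put

$$\mathbb M_s=s\mathbb P+(1-s)\mathbb Q,\qquad u_s=\frac{g_0-1}{1+s(g_0-1)} .$$

Then $u_s\,d\mathbb M_s=d\mathbb P-d\mathbb Q$. With $\Lambda=K_2/K_1$, we have $|u_s|\le\Lambda$, $\mathbb P\le\Lambda\mathbb M_s$, $\mathbb Q\le\Lambda\mathbb M_s$ and $\mathbb M_s\le K_2\mathbb Q$. The following identity is known [1].

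**Lemma 1.** *We have $D_K(\mathbb P,\mathbb Q)=\int_0^1(1-s)\chi_s\,ds$, where*

$$\chi_s=\int u_s^2\,d\mathbb M_s=\sup_f\Big\{2\int f\,d(\mathbb P-\mathbb Q)-\int f^2\,d\mathbb M_s\Big\}.$$

*Proof:* By Taylor's formula, $g\log g-g+1=\int_0^1\frac{(1-s)(g-1)^2}{1+s(g-1)}\,ds$. Take $g=g_0$ and integrate against $\mathbb Q$. The expression in braces equals $\chi_s-\int(f-u_s)^2d\mathbb M_s$. ∎

### B. Recursive estimators of the density ratio and KL divergence

We split the data into an auxiliary, a training and a test batch. This affects only constants, so in the upper bounds we let each batch contain $n$ pairs.

The auxiliary batch is used to choose a finite-dimensional feature map $\varphi$ satisfying

$$|\varphi(x)|^2\le\kappa:=1/(8\Lambda)\quad\text{for all }x.$$

The choices are given in Sections III-C and III-D. Let $k(x,y)=\varphi(x)^\top\varphi(y)$. On the training batch we run stochastic gradient ascent for the problem in Lemma 1, starting from $f_0=0$:

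$$f_i=f_{i-1}+\big(1-sf_{i-1}(X_i)\big)k(X_i,\cdot)-\big(1+(1-s)f_{i-1}(Y_i)\big)k(Y_i,\cdot). \tag{2}$$

We then average the iterates with signed weights. Let $L\ge1$ be an integer, which will be at most of order $\log n$. After discarding fewer than $L$ pairs, we may assume that $n=Lt$ with $t$ an integer. With $\mathrm{Ch}_L$ the Chebyshev polynomial of degree $L$, define

$$F_L(y)=\frac{1-\mathrm{Ch}_L(1-2y)}{2L^2y}=\sum_{l=0}^{L-1}c_l(1-y)^l .$$

Set $\omega_i=c_l/t$ for $lt<i\le(l+1)t$, and $\omega_{n+1}=0$. Writing $\mathbb P_n,\mathbb Q_n$ for the empirical measures of the test batch, let

$$\bar f=\sum_{i=1}^n\omega_if_i,\qquad \hat\chi_s=\int\bar f\,d(\mathbb P_n-\mathbb Q_n),\qquad \hat D_K=\int_0^1(1-s)\hat\chi_s\,ds. \tag{3}$$

For $L=1$ the weights all equal $1/n$. To estimate the ratio, we take $s=0$ and $L=1$, and let $\hat g_n$ be $1+\bar f$ clipped to $[K_1,K_2]$.

## III. Consistency and convergence rates

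With $h_{\mathbb Q}^2(g,g_0)=\frac12\int(\sqrt g-\sqrt{g_0})^2d\mathbb Q$, the two minimax risks are

$$\mathcal R_n^g(r)=\inf_{\hat g}\sup_{\mathcal M_r}\mathbb E\,h^2_{\mathbb Q}(\hat g,g_0),\qquad \mathcal R_n^D(r)=\inf_{\hat D}\sup_{\mathcal M_r}\big(\mathbb E(\hat D-D_K)^2\big)^{1/2},$$

where the infima run over all estimators.

### A. Set-up and basic inequalities

We first record the properties of the weights.

**Lemma 2.** *The weights satisfy $\sum_i\omega_i=1$, $|\omega_i|\le12^L/n$ and $\sum_{i=1}^n|\omega_{i+1}-\omega_i|\le2\cdot12^L/n$. Moreover, $p(x)=\sum_i\omega_i(1-x)^i$ satisfies $0\le p(x)\le2/(1+nLx)$ on $[0,1]$.*

*Proof:* For $y=\sin^2\vartheta$, we have $F_L(y)=\sin^2(L\vartheta)/(L^2\sin^2\vartheta)$, the normalized Fejér kernel. Hence $\sum_lc_l=F_L(0)=1$, and $0\le F_L(y)\le\min\{1,1/(L^2y)\}$ on $[0,1]$.

The cosine expansion of this kernel shows that $F_L(1-z)$ is a convex combination of the polynomials $\mathrm{Ch}_m(2z-1)$, $m<L$. Their coefficients alternate in sign, with absolute sum $\mathrm{Ch}_m(3)\le6^m$. Thus $L\sum_l|c_l|\le12^L$, which gives the bounds on the weights.

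Finally, with $y=1-(1-x)^t\le tx$,

$$p(x)=F_L(y)\,\frac{(1-x)y}{tx}\le\min\Big\{1,\frac1{nLx}\Big\}.\qquad∎$$

Fix $s$ and a deterministic feature map. Write $u=u_s$ and $\mathbb M=\mathbb M_s$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mathbb M)$. Let $\Phi w=w^\top\varphi$, $\Sigma=\Phi^*\Phi$ and $T=\Phi\Phi^*$. Then $T$ is the integral operator with kernel $k$, and $0\le T\le\kappa$. Define the *approximation error*

$$\mathcal E(N)=\inf_w\Big\{\|u-\Phi w\|^2+\frac{|w|^2}N\Big\}=\langle u,(1+NT)^{-1}u\rangle\le\Lambda^2. \tag{4}$$

**Lemma 3.** *The following bounds hold uniformly in $s$ and $\varphi$.*

*(i) If $L=1$, then $\mathbb E\|\bar f-u\|^2\lesssim\mathcal E(n)+\int|\varphi|^2d\mathbb Q$.*

*(ii) Suppose that $\mathcal X$ is partitioned into cells of $\mathbb Q$-mass at most $\eta$, and that each coordinate of $\varphi$ is supported in one cell. Then*

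$$\mathbb E(\hat\chi_s-\chi_s)^2\lesssim\mathcal E(nL)^2+144^L\Big(\frac1n+\mathcal E(n)\min\{\mathcal E(n),\eta\}\Big).$$

*Proof:* The increment in (2) has conditional mean $T(u-f_{i-1})$. Let $\xi_i$ be the increment minus this mean, and let $e_i=(1-T)^iu$. Then, pointwise on $\mathcal X$,

$$f_i=u-e_i+\sum_{j=1}^i(1-T)^{i-j}\xi_j, \tag{5}$$

and the $\xi_j$ are martingale differences. Put $C_0=2+4\Lambda^2$ and $R_i(x)=(1+\mathbb Ef_i(x)^2-C_0)_+$. Since $X_j$ and $Y_j$ are independent, every deterministic linear functional $\ell$ satisfies

$$\mathbb E\,\ell(\xi_j)^2\le4\Lambda\int\ell(k(y,\cdot))^2\,\big(C_0+R_{j-1}(y)\big)\,d\mathbb M(y). \tag{6}$$

We first show that the $R_i$ are small on average. Let $k_l(x,y)=\varphi(x)^\top(1-\Sigma)^l\varphi(y)$. Since $\lambda\sum_{l\ge0}(1-\lambda)^{2l}\le1$ for $0\le\lambda\le1$,

$$\sum_{l\ge0}\int k_l(x,y)^2\,d\mathbb M(y)\le|\varphi(x)|^2\le\kappa. \tag{7}$$

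By (5) and (6), the variance $V_i(x)$ of $f_i(x)$ obeys

$$V_i(x)\le4\Lambda\sum_{j=1}^i\int k_{i-j}(x,y)^2\big(C_0+R_{j-1}(y)\big)\,d\mathbb M(y). \tag{8}$$

The terms containing $C_0$ add up to at most $C_0/2$. Also $1+\mathbb Ef_i^2\le C_0/2+2e_i^2+V_i$. Therefore

$$R_i(x)\le2e_i(x)^2+4\Lambda\sum_{j=1}^i\int k_{i-j}(x,y)^2R_{j-1}(y)\,d\mathbb M(y).$$

Integrate over $x$ and sum over $i$. By (7) and the symmetry of $k_l$, the last term contributes at most half of the left side, which is finite. Since $\sum_{i=0}^n(1-x)^{2i}\le4n/(1+nx)$ on $[0,1]$, we obtain

$$\sum_{i=0}^n\int R_i\,d\mathbb M\le4\sum_{i=0}^n\|e_i\|^2\le16\,n\,\mathcal E(n). \tag{9}$$

For (i), convexity gives $\mathbb E\|\bar f-u\|^2\le n^{-1}\sum_i(\|e_i\|^2+\int V_i\,d\mathbb M)$. By (7) and (8),

$$\sum_i\int V_i\,d\mathbb M\le4\Lambda\sum_j\int|\varphi|^2(C_0+R_{j-1})\,d\mathbb M .$$

The claim follows from (9).

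For (ii), equation (5) gives $\chi_s-\mathbb E\hat\chi_s=\langle u,p(T)u\rangle$. By Lemma 2 and (4), this lies in $[0,2\mathcal E(nL)]$. The variance due to the test batch is at most $2\Lambda\,\mathbb E\|\bar f\|^2/n\lesssim144^L/n$, by Lemma 2 and (9).

It remains to bound the variance of $\langle u,\bar f\rangle$. By (5) and (6), it is at most

$$4\Lambda\sum_{j=1}^n\int\psi_j^2\,(C_0+R_{j-1})\,d\mathbb M,\qquad \psi_j=\sum_{i=j}^n\omega_i(e_{i-j}-e_{i-j+1}).$$

Summation by parts gives $\psi_j=\omega_je_0+\sum_{i=j}^n(\omega_{i+1}-\omega_i)e_{i-j+1}$. So the norm of $\psi_j$ is at most $3\cdot12^L/n$ times the largest norm of $e_0,\dots,e_n$, both in $L_2(\mathbb M)$ and in the supremum norm. Together with (9) and $\|e_i\|\le\Lambda$, this yields

$$\operatorname{Var}\langle u,\bar f\rangle\lesssim\frac{144^L}{n}\Big(1+\mathcal E(n)\max_{i\le n}\|e_i\|_\infty^2\Big). \tag{10}$$

Now $u-e_i=\Phi H_i(\Sigma)\Phi^*u$, where $H_i(x)=\sum_{l<i}(1-x)^l$. We have $xH_i(x)\le1$ and $xH_i(x)^2\le n$ on $[0,1]$. Hence, for every $w$ and $x$,

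$$|u(x)-e_i(x)|\le|H_i(\Sigma)\Phi^*u|\le|w|+\sqrt n\,\|u-\Phi w\|.$$

Optimizing over $w$ gives $\|u-e_i\|_\infty^2\le2n\mathcal E(n)$. Since $\Sigma$ is block diagonal, the same inequality holds within each cell, where $w=0$ gives $\|u-e_i\|_\infty^2\lesssim n\eta$. Substituting both bounds in (10) proves (ii). ∎

Our features are piecewise polynomials. Assume $\alpha<d/2$ and $1<r<\infty$, and write

$$\sigma=2\alpha/d<1,\qquad\theta=\theta(r)=\frac{\sigma(r-1)}{r-\sigma}.$$

For $N\ge1$, the volume $v=N^{-r/(r-\sigma)}$ satisfies

$$v^{\sigma-1}/N=v^{\sigma(1-1/r)}=(Nv)^{r-1}=N^{-\theta}. \tag{11}$$

Let $\mathcal D_j$ be the partition of $\mathcal X$ into dyadic cubes of volume $v_j=2^{-jd}$. Let $J=J(N)$ be the least integer with $v_J\le N^{-r/(r-\sigma)}$. For a dyadic cube $I$, consider the polynomials of degree at most $\lfloor\alpha\rfloor$ in each variable. Let $b_I$ be the vector formed by a basis of this space that is orthonormal for the uniform distribution on $I$, extended by zero outside $I$. By scaling, $|b_I|^2\le C_b$ for a constant $C_b$.

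Let $\Pi_j$ be the $L_2(\mu)$-projection onto the span of the $b_I$, $I\in\mathcal D_j$, and let $\Pi_{-1}=0$. Then $\|\Pi_jf\|_\infty\lesssim\|f\|_\infty$. We use two standard facts, both valid for every $\alpha>0$.

- For $f\in W_2^\alpha=B_{2,2}^\alpha$, we have $\sum_{j\ge0}2^{2\alpha j}\|f-\Pi_jf\|^2_{L_2(\mu)}\lesssim\|f\|_{W_2^\alpha}^2$ [9].
- If $G$ is smooth with $G(0)=0$, and $f\in H^\alpha\cap L_\infty(\mathbb R^d)$, then $\|G(f)\|_{H^\alpha}\le C\|f\|_{H^\alpha}$. Here $C$ depends on $\alpha$, $d$, $\|f\|_\infty$ and bounds on finitely many derivatives of $G$ [2, Thm. 2.87].

Extend $g_0-1$ to $\mathbb R^d$ by higher-order reflection, which is bounded in both norms. The second fact then gives $\|u_s\|_{W_2^\alpha}\lesssim1$ uniformly in $s$. Write $\Delta_j=\|u-\Pi_ju\|_{L_2(\mu)}$ and $\Pi_ju-\Pi_{j-1}u=\sum_{I\in\mathcal D_j}a_I^\top b_I$. The first fact gives

$$\sum_{j\ge0}v_j^{-\sigma}\Delta_j^2\lesssim1,\qquad\sum_{j\ge0}v_j^{1-\sigma}\sum_{I\in\mathcal D_j}|a_I|^2\lesssim1. \tag{12}$$

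For $0\le j\le J$, put $\gamma_j=c\,(v_J/v_j)^{1-\sigma}$, where the constant $c$ is so small that $2C_b\sum_j\gamma_j\le\kappa$. For $I\in\mathcal D_j$, put $w_I=a_I/\sqrt{\gamma_j}$. By (11), (12) and Hölder's inequality,

$$\frac1N\sum_{j\le J}\sum_{I\in\mathcal D_j}|w_I|^2\lesssim N^{-\theta},\qquad\int(u-\Pi_Ju)^2d\mathbb Q\lesssim\Delta_J^{2(1-1/r)}\lesssim N^{-\theta}. \tag{13}$$

The second bound uses the boundedness of $u-\Pi_Ju$.

### B. Consistency results

We begin with $r=1$, where only the ratio is restricted. From now on, $\delta=\min\{1-K_1,K_2-1\}$.

**Proposition 4.** *If $0<\alpha\le d/2$, then $\inf_n\mathcal R_n^g(1)>0$ and $\inf_n\mathcal R_n^D(1)>0$. This remains true if $\mathbb Q$ is revealed to the estimator.*

*Proof:* We use the classical fact that points have zero capacity in $H^{d/2}$. Let $\psi:\mathbb R^d\to[0,1]$ be smooth, compactly supported and equal to one near the origin. By Plancherel's theorem, the inner product of $\psi(2^j\cdot)$ and $\psi(2^{j'}\cdot)$ in the homogeneous space $\dot H^{d/2}$ is $O(2^{-d|j-j'|})$. Hence $m^{-1}\sum_{j=m+1}^{2m}\psi(2^j\cdot)$ has squared $H^{d/2}$ norm $O(1/m)$. This function takes values in $[0,1]$ and equals one on a ball, which we call its plateau. Its support shrinks to a point as $m\to\infty$.

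Let $S=10n^2$, and take $2S$ disjointly supported translates $\psi_j^\pm$ inside $\mathcal X$. For $m$ large, all the functions

$$g_\zeta=1+\delta\sum_{j=1}^S\zeta_j(\psi_j^+-\psi_j^-),\qquad\zeta\in\{-1,1\}^S,$$

belong to $\mathcal G$. Let $\mathbb Q$ be uniform on the union of the plateaus. Compare the hypothesis $\mathbb P=\mathbb Q$ with the mixture in which $d\mathbb P=g_\zeta\,d\mathbb Q$ and $\zeta$ is uniform.

The two joint densities of the data agree unless two of the $X_i$ fall in the same pair of plateaus. This has probability at most $n^2/S=1/10$ under either hypothesis. Under the first hypothesis, $D_K$ and $h_{\mathbb Q}(g_0,1)$ vanish. Under the second, they equal positive constants that depend only on $\delta$. Le Cam's method [20, Ch. 2] gives both claims. ∎

**Example:** The M-estimator of [18] maximizes $\int\log g\,d\mathbb P_n-\int g\,d\mathbb Q_n+1$ over $\mathcal G$. When $\alpha\le d/2$, the bumps above give a smooth $g\in\mathcal G$ equal to $K_2$ at every $X_i$ and to $K_1$ at every $Y_i$. The estimate is then almost surely $\log K_2-K_1+1$, even for uniform $\mathbb P$ and $\mathbb Q$. A different estimator is therefore needed for $r>1$ as well.

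### C. Convergence rate of density ratio estimation

**Theorem 5.** *For $0<\alpha<d/2$ and $1<r<\infty$,*

$$\mathcal R_n^g(r)\asymp n^{-2\alpha/(2\alpha+d)}+n^{-\theta(r)} .$$

*Proof of the upper bound:* Let $\rho=1/\sigma$. The function $\theta(\cdot)$ is increasing, $\theta(\rho)=2\alpha/(2\alpha+d)$, and $\mathcal M_r\subset\mathcal M_\rho$ for $r\ge\rho$. It therefore suffices to prove the bound $n^{-\theta}$ for $r\le\rho$. In this range $\theta<1/2$.

Take $s=0$ and $N=n$, and fix an integer $m>\rho$. Call a cube *occupied* if it contains at least $m$ of the auxiliary points drawn from $\mathbb Q$. Let $I_l(x)$ be the cube of $\mathcal D_l$ containing $x$, and let $l(x)$ be the largest $l\le J$ for which $I_l(x)$ is occupied. Define

$$j(l)=\max\{0,\lceil J-\rho(J-l)\rceil\}.$$

Then $j(l)\le l$, $j(J)=J$, and

$$v_l^{-1}\le v_J^{\sigma-1}v_{j(l)}^{-\sigma},\qquad\gamma_{j(l)}\lesssim v_J^{1-\sigma}+(v_J/v_l)^{\rho-1}. \tag{14}$$

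We use the features

$$\sqrt{\gamma_j}\,b_I(x)\,\mathbf 1\{j\le j(l(x))\},\qquad I\in\mathcal D_j,\quad j\le J.$$

We bound the expectations, over the auxiliary batch, of the two terms in Lemma 3(i).

Let $q^*$ be the dyadic maximal function of $q_0$. The cube $I_l(x)$ is occupied with probability at most $\min\{1,(nv_lq^*(x))^m\}$. Summing two geometric series gives

$$\mathbb E\,(v_J/v_{l(x)})^{\rho-1}\lesssim\min\{1,nv_Jq^*(x)\}^{\rho-1}\le(nv_Jq^*(x))^{r-1}.$$

Now $|\varphi(x)|^2\lesssim\gamma_{j(l(x))}$, and $\int q_0(q^*)^{r-1}d\mu\lesssim1$ by Doob's maximal inequality. Hence, by (11) and (14),

$$\mathbb E\int|\varphi|^2d\mathbb Q\lesssim n^{\theta-1}+(nv_J)^{r-1}\lesssim n^{-\theta}.$$

To bound $\mathcal E(n)$, take $w=(w_I)$. Its penalty is controlled by (13), and $\Phi w(x)=\Pi_{j(l(x))}u(x)$. On the set where $l(x)=l$,

$$u-\Phi w=(u-\Pi_Ju)+(\Pi_Ju-\Pi_lu)+(\Pi_lu-\Pi_{j(l)}u). \tag{15}$$

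The first term is controlled by (13), and the other two vanish when $l=J$. For every cube $I$,

$$\mathbb Q(I)\Pr(I\text{ unoccupied})=\sum_{i=1}^m\frac{i}{n+1}\Pr\big(\mathrm{Bin}(n+1,\mathbb Q(I))=i\big)\le\frac mn. \tag{16}$$

The second term of (15) involves only unoccupied cubes. By Cauchy–Schwarz, its square at $x$ is at most $\kappa\sum_{I\ni x}|w_I|^2\mathbf 1\{I\text{ unoccupied}\}$. By (16) and (13), its expected $\mathbb Q$-integral is $\lesssim|w|^2/n\lesssim n^{-\theta}$.

For the third term, let $I\in\mathcal D_l$ with $l<J$. The set $\{x\in I:l(x)=l\}$ lies in the union of the unoccupied children of $I$, so its expected mass is at most $2^dm/n$. On $I$, the function $\Pi_lu-\Pi_{j(l)}u$ is a deterministic polynomial. Its squared supremum there is at most $C_b/v_l$ times its squared $L_2(I,\mu)$ norm. The expected total contribution is therefore bounded by a constant times

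$$\sum_{l<J}\frac{\Delta_{j(l)}^2}{nv_l}\le\frac{2v_J^{\sigma-1}}n\sum_{j\ge0}v_j^{-\sigma}\Delta_j^2\lesssim n^{-\theta}.$$

Here we bounded each sum $\sum_{l:j(l)=j}v_l^{-1}$ by twice its largest term, and used (14), (12) and (11).

Since $h^2_{\mathbb Q}(\hat g_n,g_0)\lesssim\|\bar f-u\|^2$, the upper bound follows. ∎

*Proof of the lower bound:* Fix a smooth function $\beta$ with values in $[-1,1]$, supported in the open unit cube, with $\int\beta\,d\mu=0$. Choose it equal to $+1$ and $-1$ on two cubes $U^+$ and $U^-$ of equal volume. If $Sv\le4^{-d}$, we can place $S$ disjoint cubes of volume $v$ in $[0,\frac12]^d$. Let $\beta_j$ and $U_j^\pm$ be the rescaled copies in the $j$th cube, and put $g_\zeta=1+\delta\sum_j\zeta_j\beta_j$ for $\zeta\in[-1,1]^S$. Interpolation between $L_2$ and an integer-order Sobolev space gives

$$\|g_\zeta-1\|^2_{W_2^\alpha}\lesssim Sv^{1-\sigma}\max_j\zeta_j^2. \tag{17}$$

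Given a large $N$ and a small constant $\epsilon>0$, choose

$$v=N^{-r/(r-\sigma)},\qquad S=\lfloor\epsilon v^{\sigma-1}\rfloor=\lfloor\epsilon N^{1-\theta}\rfloor. \tag{18}$$

Then $Sv\to0$, and every $g_\zeta$ lies in $\mathcal G$. If $\mathbb Q$ spreads mass $z_j/N$ uniformly over each of $U_j^+$ and $U_j^-$, then

$$\sum_j\int_{U_j^+\cup U_j^-}q_0^r\,d\mu\lesssim v^{1-r}N^{-r}\sum_jz_j^r\le\frac\epsilon S\sum_jz_j^r. \tag{19}$$

Take $N=n$ and $z_j=1$, and spread the remaining mass uniformly outside the $S$ cubes. The density there tends to one, so $\|q_0\|_{L_r}\le B$ for small $\epsilon$ and large $n$. Let $\zeta$ range over $\{-1,1\}^S$. The laws of the data for two sign vectors that differ in one coordinate have bounded KL divergence, and the two ratios have squared Hellinger distance $\asymp1/n$. Assouad's lemma [20, Sec. 2.7.2] gives $\mathcal R_n^g(r)\gtrsim S/n\asymp n^{-\theta}$.

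The other term is classical. Take $\mathbb Q=\mu$, $v=n^{-1/(1+\sigma)}$, $S=\lfloor4^{-d}/v\rfloor$ and $\zeta_j=\pm\epsilon v^{\sigma/2}$. By (17) and Assouad's lemma, $\mathcal R_n^g(r)\gtrsim v^\sigma=n^{-2\alpha/(2\alpha+d)}$. ∎

### D. Convergence rate of divergence estimation

**Theorem 6.** *For $0<\alpha<d/2$ and $1<r<\infty$,*

$$\mathcal R_n^D(r)\asymp n^{-1/2}+(n\log n)^{-\theta(r)} .$$

*Proof of the upper bound:* By Lemma 1 and Minkowski's inequality, it suffices to bound the risk of $\hat\chi_s$ uniformly in $s$.

Suppose first that $\theta\ge1/2$. Take $L=1$, $N=n$, and all the features $\sqrt{\gamma_j}\,b_I$ with $I\in\mathcal D_j$ and $j\le J$. By (13), $\mathcal E(n)\lesssim n^{-\theta}\le n^{-1/2}$. Lemma 3(ii), with a single cell, gives mean squared error $O(1/n)$.

Now suppose that $\theta<1/2$. Take $L=\lceil\epsilon\log n\rceil$, with $\epsilon>0$ chosen below, and $N=nL$. Call $\lceil\sqrt n\rceil$ of the auxiliary points drawn from $\mathbb Q$ *seeds*. Starting from $\mathcal X$, repeatedly split every dyadic cube of level less than $J$ that contains a seed. This produces a partition into $O(\sqrt n\log n)$ cells. We use the features $\sqrt{\gamma_J}\,b_I$ for each cell $I$, together with $\sqrt{\gamma_j}\,b_I$ for each $I\in\mathcal D_j$, $j\le J$, that is a proper subset of a cell. Then $|\varphi|^2\le\kappa$.

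These features represent $\Pi_Ju$, with a bounded coefficient vector for each cell and the coefficients $w_I$ for the smaller cubes. Hence, by (13), for every position of the seeds,

$$\mathcal E(N)\lesssim N^{-\theta}+\frac{\sqrt n\log n}N\lesssim N^{-\theta},\qquad\mathcal E(n)\le L\,\mathcal E(N).$$

Let $\eta$ be the largest $\mathbb Q$-mass of a cell. A cell of level $J$ has mass at most $Bv_J^{1-1/r}\lesssim n^{-\theta/\sigma}$. Every other cell contains no seed. A cube of mass $x$ contains no seed with probability at most $e^{-x\sqrt n}$, and the number of cubes of level at most $J$ is polynomial in $n$. A union bound therefore gives $\mathbb E\eta\lesssim n^{-\theta/\sigma}+n^{-1/2}\log n$. By Lemma 3(ii),

$$\mathbb E(\hat\chi_s-\chi_s)^2\lesssim N^{-2\theta}+144^L(\log n)^2\big(n^{-1}+n^{-\theta-\theta/\sigma}+n^{-\theta-1/2}\big).$$

Each of $1$, $\theta+\theta/\sigma$ and $\theta+1/2$ is strictly larger than $2\theta$. For $\epsilon$ small enough, the second term is thus $o(N^{-2\theta})$. ∎

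For the lower bound we randomize the masses $z_j$ in the construction (18). Matching moments is not enough here. The masses must range up to order $\log^2n$, while (19) requires their $r$th moment to stay bounded. The next lemma supplies priors with both properties.

**Lemma 7.** *For each $r\ge1$ there is a constant $C$ with the following property. For every integer $L\ge2$, there are random variables $Z_0,Z_1$ with values in $[1,L^2]$ such that:*

*(i) $\mathbb EZ_0^a=\mathbb EZ_1^a$ for $a=1,\dots,L$;*

*(ii) $\mathbb EZ_0^r\le C$ and $\mathbb EZ_1^r\le C$;*

*(iii) $\mathbb EZ_1^{-a}\ge\mathbb EZ_0^{-a}$ for all $a\ge1$, and $\mathbb EZ_1^{-1}-\mathbb EZ_0^{-1}\ge1/C$.*

*Proof:* Fix an integer $m\ge r+2$ and distinct points $y_1,\dots,y_m\in(1,4)$. Let $\mathcal Z=\{1^2,2^2,\dots,L^2\}\cup\{y_1,\dots,y_m\}$. For $z\in\mathcal Z$, let

$$\lambda_z=\prod_{z'\in\mathcal Z\setminus\{z\}}\frac{z'}{z'-z}$$

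be the Lagrange weight for extrapolation to zero. Let $\nu$ be the signed measure with mass $z\lambda_z$ at $z$. Extrapolation is exact in degree at most $L+m-1$, so $\int z^a\,d\nu=0$ for $a=0,\dots,L$, and $\int z^{-1}d\nu=1$.

Furthermore, $\int f\,d\nu$ is a positive multiple of $(-1)^{L+m-1}$ times the divided difference of $f$ on $\mathcal Z$. By the mean value theorem for divided differences, $\int z^{-a}d\nu>0$ for all $a\ge1$.

For $1\le i\le L$,

$$\prod_{j\le L,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2\,(L!)^2}{(L-i)!\,(L+i)!}\le2 .$$

The $m$ additional nodes contribute a factor $O(i^{-2m})$, so $|\lambda_{i^2}|=O(i^{-2m})$. The weights $\lambda_{y_l}$ are bounded uniformly in $L$, because $\prod_{j\ge1}|1-y_l/j^2|^{-1}$ converges. Consequently

$$\int z^r\,d|\nu|=O\Big(1+\sum_{i\ge1}i^{2r+2-2m}\Big)\le C .$$

The positive and negative parts of $\nu$ have the same mass $W\le C$, and $W\ge\int z^{-1}d\nu=1$. Take $Z_1\sim\nu^+/W$ and $Z_0\sim\nu^-/W$. ∎

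*Proof of the lower bound in Theorem 6:* Let $L=\lceil2\log n\rceil$, $N=30nL$ and $\tau=2L^2/N$, and choose $v$ and $S$ by (18). Since $S\tau\to0$, there are disjoint sets $U_1^0,\dots,U_S^0$ of volume $\tau$ outside the $S$ cubes.

Given $z\in[1,L^2]^S$, take the ratio $g_\zeta$ with $\zeta_j=1/z_j$, and spread the following masses uniformly over the corresponding sets.

| | $U_j^+$ | $U_j^-$ | $U_j^0$ |
|---|---|---|---|
| $\mathbb Q$ | $z_j/N$ | $z_j/N$ | $\tau-2z_j/N$ |
| $\mathbb P$ | $(z_j+\delta)/N$ | $(z_j-\delta)/N$ | $\tau-2z_j/N$ |

Both distributions spread the remaining mass $1-S\tau$ uniformly outside the cubes and the sets $U_j^0$. Then $d\mathbb P=g_\zeta\,d\mathbb Q$.

Under prior $b\in\{0,1\}$, let the $z_j$ be independent copies of $Z_b$. Outside the sets $U_j^\pm$ we have $q_0\le1+o(1)$. By (19), Lemma 7(ii) and Markov's inequality, we can fix $\epsilon$ so small that each prior gives $\mathcal M_r$ probability at least $0.99$ for large $n$.

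Each group $U_j^+\cup U_j^-\cup U_j^0$ has mass $\tau$ under both $\mathbb P$ and $\mathbb Q$. The number $n_j$ of observations in it is therefore $\mathrm{Bin}(2n,\tau)$, whatever $z$ may be, and

$$\Pr\big(\max_jn_j>L\big)\le S\,(2en\tau/L)^L=S\,(4e/30)^L\le Se^{-L}\to0 .$$

For fixed data, the likelihood is a product over $j$ of polynomials in $z_j$ of degree at most $n_j$. By Lemma 7(i), the two mixture densities coincide on the event $\max_jn_j\le L$. Their total variation distance thus tends to zero.

On the other hand, $D_K=N^{-1}\sum_j\Psi(z_j)$, where

$$\Psi(z)=(z+\delta)\log\Big(1+\frac\delta z\Big)+(z-\delta)\log\Big(1-\frac\delta z\Big)=\sum_{a\ge1}\frac{\delta^{2a}}{a(2a-1)}\,z^{1-2a}. \tag{20}$$

By Lemma 7(iii), the two prior means of $D_K$ differ by at least $A:=\delta^2S/(CN)\asymp(n\log n)^{-\theta}$. Since $\Psi$ is bounded on $[1,\infty)$, the prior standard deviations are $O(\sqrt S/N)=o(A)$.

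Suppose that some estimator had error at most $A/4$ with probability at least $3/4$ throughout $\mathcal M_r$. Comparing it with the midpoint of the two means would give a test between the mixtures whose error probabilities sum to at most $0.52+o(1)$. This contradicts the total variation bound. Hence $\mathcal R_n^D(r)\gtrsim(n\log n)^{-\theta}$.

For the parametric term, take $\mathbb Q=\mu$ and $g_0=1+t\beta$ with $t\in\{t_0,t_0+n^{-1/2}\}$, where $t_0>0$ is small and fixed. The two laws of the data have bounded KL divergence. The target is strictly convex in $t$ with its minimum at zero, so its two values differ by $\gtrsim n^{-1/2}$. Le Cam's method completes the proof. ∎

**Remarks:** The inequality $\theta(r)\ge1/2$ is equivalent to $\alpha\ge dr/(4r-2)$. The Sobolev classes decrease as $\alpha$ grows. So for every $\alpha>0$ and $1<r<\infty$, this condition is necessary and sufficient for estimating $D_K$ at rate $n^{-1/2}$ over $\mathcal M_r$. When it fails, the minimax rate is slower by a power of $n$ than the rate $n^{-1/2}+n^{-4\alpha/(4\alpha+d)}$ familiar from smooth densities. For $1<r\le d/(2\alpha)$, the risk for the divergence is smaller than the squared Hellinger risk for the entire ratio only by the factor $(\log n)^{\theta(r)}$.

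## IV. Other results

**Other $f$-divergences:** Theorem 6 holds for every divergence of the form $\int_0^1\chi_s\,d\pi(s)$, where $\pi$ is a finite nonzero measure on $[0,1]$, with constants that also depend on $\pi$. This family is discussed in [1]. It includes the reverse KL divergence ($d\pi=s\,ds$), Pearson's $\chi^2$ divergence (a point mass at zero) and the squared Hellinger distance ($d\pi\propto\sqrt{s(1-s)}\,ds$).

The upper bound carries over because it is uniform in $s$. In the lower bound, (20) becomes

$$\Psi(z)=2\sum_{a\ge1}\delta^{2a}z^{1-2a}\int_0^1 s^{2a-2}\,d\pi(s).$$

This function is bounded on $[1,\infty)$, its coefficients are nonnegative, and the first is positive. The proof uses nothing else about $\Psi$. The parametric term follows as before, since $(g-1)^2/(1+s(g-1))$ is strictly convex in $g>0$.

**Positive densities:** The densities in [18] are assumed positive, and all our lower bounds hold under this restriction. Every ratio in our constructions satisfies $\int g\,d\mu=1$. We may therefore keep the ratio and replace $\mathbb Q$ by $(1-t)\mathbb Q+t\mu$, which preserves the $L_r$ bound, and then let $t\downarrow0$ with $n$ fixed.

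**Scope:** Our estimators use the values of $\alpha$, $r$, $K_1$ and $K_2$, and we do not address adaptation to them. Lemma 7 requires $r<\infty$, so the exact rate for the divergence under a bounded density is not determined here.
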